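\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Rules, Games and Open Logic Programs:\\
Mixed Inference over Definite and Odd-Cycle-Free Completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\SM}{\mathsf{SM}}
\newcommand{\lm}{\mathsf{lm}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\la}{\leftarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\maketitle

\begin{abstract}
An open logic program leaves some predicates undefined. Mixed inference
asks whether they can be defined so that the program is consistent and a
goal holds in all its stable models. When the definitions are facts, this
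is skeptical abduction, which is $\Sigma^P_2$-complete for propositional
normal programs. We determine what happens when the definitions are
definite rules, and when they are normal rules that leave the program free
of odd cycles.

For propositional normal programs, definite definitions exist exactly when
a game of counterexamples and repairs can be won, and the problem is
PSPACE-complete. One disjunctive fact makes it NEXPTIME-complete. With
odd-cycle-free completions it is NEXPTIME-complete already for
propositional normal programs. All three bounds rise by one exponential for
function-free programs with finitely many constants. For odd-cycle-free
completions this proves, unconditionally, the analogue of a conjecture of
Bonatti: there is no polynomial many-one reduction to normal answer set
programming, in the propositional or in the function-free setting. Finally,
if any finite number of new individuals may be assumed, both forms of rule
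abduction are undecidable for function-free monadic programs, where the
abduction of facts is decidable.
\end{abstract}

\section{Introduction}

Open logic programs \cite{Bo01,Bo02} describe specifications with missing
parts, under the stable model semantics. A security policy, for instance,
may refer to subpolicies that have not been written and to users that are
not yet known. The missing predicates are declared \emph{open}, and a
\emph{completion} adds rules for them, possibly mentioning new individuals.

Abduction \cite{KM90} also supplies missing knowledge, but in the form of
facts. One would like to know whether this is a real limitation. A given
list of candidate rules can be turned into facts by naming them
\cite{Po88,SI03}, at the price of one name per candidate. Bonatti
\cite{Bo02} showed that no names are needed for credulous and skeptical
open inference, because every stable model of a completion can be obtained
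from facts. This led him to an embedding of those two inferences into
answer set programming (ASP).

His method does not cover \emph{mixed} inference, which asks for a
consistent completion such that \emph{all} its stable models satisfy a
goal. This is the question that a designer has to answer: can the missing
component be written so that the requirement is guaranteed? In learning it
is known as cautious induction \cite{SI09}. Bonatti conjectured that mixed
inference has no polynomial reduction to normal logic programs.

The known bounds for related problems are low. Skeptical abduction of facts
is $\Sigma^P_2$-complete for propositional normal programs and
$\Sigma^P_3$-complete for disjunctive ones \cite{EGL97}. Propositional
cautious induction from an explicit list of rules is $\Sigma^P_2$-complete
\cite{LRB18}. These results do not apply when the admissible rules form a
whole syntactic class.

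In this paper we study two such classes. An unrestricted completion may
contain rules $p\la\neg p,\at{Body}$, whose only role is to discard
unwanted models. There are two standard ways to exclude them. One is to
add \emph{definite} rules only, the classical hypothesis language of
inductive logic programming \cite{MD94}. The other is to require that the
completed program have \emph{no odd cycles}, the usual syntactic guarantee
of consistency \cite{Du92,Fa94}. All programs and completions in this paper
are finite and function-free. Our contributions are as follows.

\begin{itemize}
\item
For propositional normal programs, we characterize mixed inference over
definite completions by a game with at most one round per open atom. The
problem is therefore in PSPACE, although the completion may need
exponentially many rules. It is also PSPACE-hard.

\item
The game depends on normality. The same problem is NEXPTIME-complete if the
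program contains one disjunctive fact, and also for negation-free
disjunctive programs, that is, under minimal model entailment.

\item
Over odd-cycle-free completions, mixed inference is NEXPTIME-complete for
propositional normal programs. Thus Bonatti's conjecture holds for this
class of completions, with no complexity assumption. We make no claim about
the conjecture for unrestricted completions.

\item
With an infinite supply of new constants, both problems are undecidable for
normal programs whose predicates are at most unary. The abduction of facts
is decidable for these programs.
\end{itemize}

The table summarizes the picture. Complexity classes denote completeness,
and the two entries in the polynomial hierarchy are from \cite{EGL97}. With
variables and finitely many constants, PSPACE becomes EXPSPACE and NEXPTIME
becomes 2NEXPTIME.

\begin{center}\small
\begin{tabular}{l|ccc}
 & facts & definite & odd-cycle-free\\ \hline
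propositional normal & $\Sigma^P_2$ & PSPACE & NEXPTIME\\
propositional disjunctive & $\Sigma^P_3$ & NEXPTIME & --\\
monadic normal, open domain & decidable & undecidable & undecidable
\end{tabular}
\end{center}

Section~\ref{sec:prel} fixes the definitions and the standard tools. The
game is introduced in Section~\ref{sec:game}. Disjunction is treated in
Section~\ref{sec:disj}, odd-cycle-free completions in
Section~\ref{sec:odd}, and open domains in Section~\ref{sec:dom}.
Section~\ref{sec:conc} discusses the results.

\section{Preliminaries}\label{sec:prel}

We use the stable model semantics of normal and disjunctive programs
\cite{GL91}, and write $\neg$ for negation as failure. A rule is
\emph{definite} if it has one head atom and no negation. A program is
identified with its instantiation over the constants that occur in it. It
is \emph{propositional} if all its predicates are 0-ary, and \emph{monadic}
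if they are at most unary. A set of atoms stands for a conjunction when it
is used as a body, and for a set of facts when it is used as a program.

We write $P^N$ for the reduct of $P$ by $N$, $\SM(P)$ for the set of stable
models, and $\lm(P)$ for the least model of a definite program. $P$ is
\emph{consistent} if $\SM(P)\neq\emptyset$. Distinct stable models are
incomparable under inclusion, and $K\subseteq N$ implies
$P^N\subseteq P^K$. A model $N$ of a normal program is stable iff its atoms
can be derived by rules whose negated atoms lie outside $N$.

The \emph{dependency graph} of a normal program has an edge from each body
atom of a ground rule to its head. The edge is negative if the atom is
negated, and positive otherwise. Paths and cycles may repeat vertices, and
they are \emph{odd} or \emph{even} according to their number of negative
edges. A finite program without odd cycles is consistent \cite{Du92,Fa94}.

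An \emph{open program} \cite{Bo01,Bo02} is a triple $\tup{P,F,O}$. Here $P$
is a program, $F$ is a set of constants not in $P$, and $O$ is a finite set
of \emph{open} predicates. The terms propositional and monadic apply to $O$
as well as to $P$, and in the propositional case $F=\emptyset$. A
\emph{hypothesis} is a finite set $R$ of normal rules whose head predicates
are in $O$ and whose constants come from $P$ or $F$. The program $P\cup R$
is a \emph{completion}. A \emph{goal} is a Boolean combination of ground
atoms over the constants of $P$.

\begin{definition}
A hypothesis $R$ is an \emph{explanation} of a goal $\Psi$ if $P\cup R$ is
consistent and all its stable models satisfy $\Psi$. A hypothesis is
\emph{factual} if it consists of ground facts, \emph{definite} if its rules
are definite, and \emph{odd-cycle-free} if $P\cup R$ is a normal program
without odd cycles.
\end{definition}

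The existence of an explanation is mixed inference of type I in the sense
of \cite{Bo02}. Type II is its dual, so it needs no separate treatment.

Two upper bounds are immediate. First, a propositional program with $N$
atoms, counting the open ones, admits at most $N4^N$ different rules. So in
nondeterministic exponential time one can guess a definite or
odd-cycle-free hypothesis and check it by enumerating interpretations.
Second, suppose that $P$ has variables, $F$ is finite and $O\neq\emptyset$.
Then one can try each $F'\subseteq F$, instantiate $P$ and $O$ over $F'$
and the constants of $P$, and solve a propositional instance of exponential
size. Every $F'$ is available, because a constant $c$ can be mentioned in
an idle rule $p(c,\ldots,c)\la r(c)$ with $p\in O$ and $r$ new. If
$O=\emptyset$, only $F'=\emptyset$ is tried. We call this step
\emph{grounding}.

Our lower bounds use polynomial-time many-one reductions. Each is proved at
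two scales at once. For an input word $w$ and a suitable polynomial $k$,
let $n=k(|w|)$ at the \emph{small scale} and $n=2^{k(|w|)}$ at the
\emph{large scale}. Below, $A$ is a deterministic polynomial-time machine.
We need three standard facts.

\begin{description}
\item[(Alternation)] If $L$ is in PSPACE (small scale) or EXPSPACE (large
scale), then there are $A$ and $k$ such that $w\in L$ iff
\[
\exists\eta_1\forall\xi_1\cdots\exists\eta_n\forall\xi_n:\
A\mbox{ accepts }(w,\xi,\eta),
\]
where the variables range over bits \cite{CKS81}.

\item[(Tiling)] If $L$ is in NEXPTIME (small scale) or 2NEXPTIME (large
scale), then there are $A$, $k$ and a finite nonempty set $T$ such that
$w\in L$ iff $w$ has a \emph{solution}. A solution is a pair
$f,g:\{0,1\}^n\to T$ such that $A$ rejects $(w,\xi,\eta,f(\xi),g(\eta))$
for all $\xi,\eta$. This restates the reduction to tiling a torus of side
$2^{n/2}$ with a fixed set of tiles and an initial segment given by $w$
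\cite[Section~6.1]{BGG97}. The strings $\xi,\eta$ are cells. The machine
accepts if they coincide and have different tiles, if they are adjacent and
have mismatching tiles, or if the initial segment is violated.

\item[(Checkers)] For a family of atoms $x_i^c$ ($1\le i\le n$,
$c\in\{0,1\}$) and $\xi\in\{0,1\}^n$, let
$x[\xi]=\{x_i^{\xi_i}\mid 1\le i\le n\}$. From $w$ one can compute in
polynomial time a definite program $V$, with no $x_i^c$ or $y_i^c$ in its
heads, such that
\[
\at{acc}\in\lm(V\cup x[\xi]\cup y[\eta])
\quad\mbox{iff}\quad A\mbox{ accepts }(w,\xi,\eta).
\]
We call $V$ a \emph{checker} with inputs $x,y$ and output $\at{acc}$. It is
propositional at the small scale, and function-free over the constants
$0,1$ at the large scale. These are the usual simulations of Turing
machines by definite programs \cite[Section~4]{DEGV01}, with the initial
tape contents read from the input atoms.
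\end{description}

The non-input predicates of a checker are always fresh. At the large scale,
$x_i^c$ denotes the predicate $x^c$ applied to the $k(|w|)$ binary digits
of $i-1$, and likewise for the other indexed atoms. A rule schema indexed
by $i$ is then a rule with variables. A schema that relates $i-1$ to $i$
takes one rule for each pair of patterns $(X_1,\ldots,X_j,0,1,\ldots,1)$
and $(X_1,\ldots,X_j,1,0,\ldots,0)$. Hence the programs that we display
have polynomial size at both scales, and one argument about their ground
instances covers both.

\section{Definite completions and games}\label{sec:game}

Definite rules explain more than facts do, and they may be too many to be
written down in polynomial space.

\begin{example}\label{ex:parity}
Let $P$ consist of the rules $x_i^c\la\neg x_i^{1-c}$ for $1\le i\le n$ and
$c\in\{0,1\}$, and let $O=\{p\}$. Let $\Psi$ be a formula of size $O(n^2)$
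saying that $p$ holds iff an odd number of the $x_i^1$ hold. There is no
factual explanation. The rules $p\la x[\xi]$, for $\xi$ of odd parity, form
a definite one. Every definite explanation contains all these $2^{n-1}$
rules, because a proper subset of $x[\xi]$ is also contained in some
$x[\xi']$ with $\xi'$ of even parity.
\end{example}

The example suggests a method. If a stable model $K$ violates the goal, add
a rule $p\la K$ with $p\in O\setminus K$. Building a rule out of an answer
set is familiar from induction \cite{Sa05}. This repair destroys $K$, but
it may create new stable models above $K$, which have to be repaired in
turn. The key point is that, in a normal program, the repairs of different
stable models do not interfere. In the next two lemmas all programs are
propositional and normal.

\begin{lemma}[Independence]\label{lem:ind}
Let $S\subseteq\SM(Q)$. For each $K\in S$, let $R_K$ be a set of definite
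rules whose bodies include $K$, and let $R=\bigcup_{K\in S}R_K$. If
$N\in\SM(Q\cup R)$, then either $N\in\SM(Q)\setminus S$, or there is
$K\in S$ such that $K\subseteq N$ and $N\in\SM(Q\cup R_K)$.
\end{lemma}

\begin{proof}
Let $X=\lm(Q^N)$, so that $X\subseteq N=\lm(Q^N\cup R)$.

Suppose that $X$ includes no member of $S$. Then every body in $R$ is false
in $X$, so $N=X$. Hence $N\in\SM(Q)$ and $N\notin S$.

Otherwise, take $K\in S$ with $K\subseteq X$, and consider any $K'\in S$
with $K'\subseteq N$. We have $Q^N\subseteq Q^{K'}$, and therefore
\[
K\subseteq X=\lm(Q^N)\subseteq\lm(Q^{K'})=K'.
\]
Stable models are incomparable, so $K'=K$. Thus all the rules in
$R\setminus R_K$ have bodies that are false in $N$, and
$N=\lm(Q^N\cup R_K)$.
\end{proof}

So each branch of repairs can be explored on its own. This gives the
following game, for fixed $O$ and $\Psi$.

\begin{definition}\label{def:game}
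A \emph{position} is a pair $(Q,K)$ with $K\in\SM(Q)$. It is \emph{winning}
if $K\models\Psi$, or if there is $p\in O\setminus K$ such that, for
$Q'=Q\cup\{p\la K\}$, every position $(Q',K')$ with $K'\supseteq K$ is
winning.
\end{definition}

The proponent chooses $p$. The opponent chooses $K'$, and loses if there is
none. Since $K'$ contains $p$, the definition is a recursion on
$|O\setminus K|$, and a play has at most $|O|$ rounds.

\begin{lemma}\label{lem:game}
The following are equivalent.
\begin{enumerate}
\item For some definite hypothesis $R$, all the stable models of $Q\cup R$
satisfy $\Psi$.
\item $(Q,K)$ is winning for every $K\in\SM(Q)$.
\end{enumerate}
If they hold, $R$ can be chosen so that each stable model of $Q$ that
satisfies $\Psi$ is also a stable model of $Q\cup R$.
\end{lemma}

\begin{proof}
$(1\Rightarrow2)$ Call $p\la B'$ a \emph{weakening} if $R$ contains a rule
$p\la B$ with $B\subseteq B'$. We show by induction on $|O\setminus K|$
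that every position $(Q\cup W,K)$, where $W$ is a set of weakenings, is
winning.

If $K$ is a model of $R$, then
\[
K=\lm(Q^K\cup W)\subseteq\lm(Q^K\cup R)\subseteq K.
\]
So $K\in\SM(Q\cup R)$, and $K\models\Psi$. Otherwise $R$ has a rule
$p\la B$ with $B\subseteq K$ and $p\notin K$. The proponent chooses this
$p$. The rule $p\la K$ is a weakening, so the induction hypothesis applies
to all the replies.

$(2\Rightarrow1)$ For each winning position $(Q,K)$ we build a definite
hypothesis $R_K$, with bodies that include $K$, such that
\begin{equation}\label{eq:inv}
N\in\SM(Q\cup R_K)\mbox{ and }N\supseteq K\quad\mbox{imply}\quad
N\models\Psi.
\end{equation}
We use induction on $|O\setminus K|$, for all $Q$ simultaneously. If
$K\models\Psi$, let $R_K=\emptyset$. Then (\ref{eq:inv}) holds because
stable models are incomparable.

Otherwise take $p$ and $Q'$ as in Definition~\ref{def:game}, and let
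$S=\{K'\in\SM(Q')\mid K'\supseteq K\}$. Induction gives a hypothesis
$R_{K'}$ for each position $(Q',K')$ with $K'\in S$. Let
\[
R_K=\{p\la K\}\cup\bigcup_{K'\in S}R_{K'}.
\]
Given $N$ as in (\ref{eq:inv}), apply Lemma~\ref{lem:ind} to $Q'$ and $S$.
The first alternative is impossible, since $N\supseteq K$. The second
gives $N\models\Psi$ by the induction hypothesis.

Now let $R=\bigcup_{K\in\SM(Q)}R_K$. Lemma~\ref{lem:ind} with $S=\SM(Q)$,
together with (\ref{eq:inv}), yields statement 1. Finally, let
$M\in\SM(Q)$ satisfy $\Psi$. Then $R_M=\emptyset$, and $M$ includes no
other stable model of $Q$. So all the bodies of $R$ are false in $M$, and
$M\in\SM(Q\cup R)$.
\end{proof}

It remains to enforce consistency. A few initial rules suffice.

\begin{theorem}\label{thm:game}
Let $\tup{P,\emptyset,O}$ be propositional and normal. A goal $\Psi$ has a
definite explanation iff there is a definite hypothesis $R_0$ with at most
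$|O|$ rules such that
\begin{enumerate}
\item some stable model of $P\cup R_0$ satisfies $\Psi$, and
\item every position $(P\cup R_0,K)$ is winning.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ be a definite explanation, and let $M\in\SM(P\cup R)$. Derive $M$
from $P^M\cup R$, using one rule for each atom, and let $R_0$ consist of
the rules of $R$ that are used. Then $|R_0|\le|O|$ and
$M\in\SM(P\cup R_0)$, which gives condition 1. Condition 2 follows from
Lemma~\ref{lem:game} with $Q=P\cup R_0$.

Conversely, given $R_0$, take the hypothesis $R$ provided by
Lemma~\ref{lem:game} for $Q=P\cup R_0$. It preserves the stable model of
condition 1, so $R_0\cup R$ is an explanation.
\end{proof}

The alternation in the game cannot be avoided. The reason is that the
program can make a choice available only after some open atom has been
derived. A definite rule cannot use that choice to derive the atom for the
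first time.

\begin{theorem}\label{thm:pspace}
For normal programs, the existence of a definite explanation is
PSPACE-complete in the propositional case, and EXPSPACE-complete in the
function-free case with finite $F$. Hardness holds even if $F=\emptyset$,
the goal is an atom, and $P$ has no odd cycles and no open predicates in
its heads.
\end{theorem}

\begin{proof}
The stability of a given interpretation can be tested in polynomial time.
So the conditions of Theorem~\ref{thm:game} can be decided in alternating
polynomial time, which is PSPACE \cite{CKS81}. Grounding gives the EXPSPACE
bound.

For hardness we use (Alternation). The open atoms are the $y_i^c$, and the
goal is $q$. The program $P$ consists of a checker with inputs $x,y$ and of
the following rules, for $c\in\{0,1\}$ and $1\le i\le n$:
\[
\begin{array}{ll}
s_1\la y_1^c & s_i\la s_{i-1},y_i^c\quad(i>1)\\[2pt]
x_i^c\la s_i,\neg x_i^{1-c}\qquad & \at{clash}\la y_i^0,y_i^1\\[2pt]
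q\la s_n,\at{acc},\neg\at{clash}.
\end{array}
\]

Suppose that $w\in L$, and let $\eta_i=f_i(\xi_1,\ldots,\xi_{i-1})$ be a
winning strategy for the existential player. Let $R$ consist of all the
rules
\[
y_i^{f_i(\xi_1,\ldots,\xi_{i-1})}\la
x_1^{\xi_1},\ldots,x_{i-1}^{\xi_{i-1}}.
\]
A cycle of $P\cup R$ that has a negative edge stays within a pair
$\{x_i^0,x_i^1\}$, so it is even. Hence $P\cup R$ is consistent. By
induction on $i$, each stable model contains exactly one $y_i^c$, namely
the one prescribed by $f_i$, contains $s_i$, and contains exactly one
$x_i^c$. It thus describes a play that follows the strategy. So it contains
$\at{acc}$ but not $\at{clash}$, and it contains $q$.

Suppose that $w\notin L$, and let $\xi_i=\sigma_i(\eta_1,\ldots,\eta_i)$ be
a winning strategy for the universal player. Given any definite hypothesis
$R$, we build a stable model without $q$. Let $G$ consist of $R$ and the
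definite rules of $P$, and let $X_0=\lm(G)$. For $i=1,\ldots,n$, stop if
$s_i\notin X_{i-1}$. Otherwise $X_{i-1}$ contains some $y_i^c$. Choose one,
put $\eta_i=c$ and $\xi_i=\sigma_i(\eta_1,\ldots,\eta_i)$, and let
\[
X_i=\lm(G\cup\{x_1^{\xi_1},\ldots,x_i^{\xi_i}\}).
\]
Let $N=X_j$ be the last set constructed. Clearly $q\notin N$.

$N$ is a model of $G$. It satisfies the rules for $x_i^c$, because it
contains $x_i^{\xi_i}$ for $i\le j$ and contains no $s_i$ with $i>j$. If
$s_n\in N$ and $\at{clash}\notin N$, then the input atoms in $N$ are
exactly $x[\xi]\cup y[\eta]$, so $\at{acc}\notin N$. Hence $N$ satisfies
the rule for $q$, too. Finally, $P^N$ contains $x_i^{\xi_i}\la s_i$ for all
$i\le j$, so $X_0,\ldots,X_j$ are successively derivable from $P^N\cup R$.
Thus $N$ is stable.
\end{proof}

\begin{corollary}
For propositional normal programs, the existence of definite explanations
has no polynomial reduction to the existence of factual explanations,
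unless $\mathrm{PSPACE}=\Sigma^P_2$.
\end{corollary}

\section{Definite completions and disjunction}\label{sec:disj}

The proof of Lemma~\ref{lem:ind} uses the least model of a reduct. With
disjunction there may be several minimal models, and the repairs of two
stable models can meet in a third one. The program can then compare two
answers that were given separately. This is the mechanism that makes games
with two separated players hard for NEXPTIME \cite{PR79}.

In this section and the next we use (Tiling), with
$O=\{a_t,b_t\mid t\in T\}$. For $s,t\in T$, take a checker with inputs
$u,v$ and output $\at{acc}_{st}$ that simulates $A$ on $(w,\xi,\eta,s,t)$.
Let $D$ consist of these checkers and the rules
\[
\at{err}\la a_s,b_t,\at{acc}_{st}\qquad(s,t\in T).
\]
For $f,g:\{0,1\}^n\to T$, define the hypothesis
\[
R_{fg}=\{\,a_{f(\xi)}\la u[\xi],\ \ b_{g(\xi)}\la v[\xi]\ \mid\
\xi\in\{0,1\}^n\,\}.
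\]

\begin{theorem}\label{thm:disj}
For disjunctive programs, the existence of a definite explanation is
NEXPTIME-complete in the propositional case, and 2NEXPTIME-complete in the
function-free case with finite $F$. Hardness holds with $F=\emptyset$, a
fixed set of 0-ary open predicates, and a goal with two literals, under
either of the following restrictions:
\begin{enumerate}
\item $P$ contains no negation;
\item $P$ is a normal program plus one disjunctive fact $l\vee r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds were noted in Section~\ref{sec:prel}. For hardness, the
goal is $\at{ok}\wedge\neg\at{err}$, and $P$ consists of $D$ and the rules
\[
\begin{array}{ll}
l\vee r & \at{ok}\la a_s,b_t\\[2pt]
u_i^0\vee u_i^1\la l\qquad & v_i^0\vee v_i^1\la r\\[2pt]
r\la a_t & l\la b_t
\end{array}
\]
for all $i$ and all $s,t\in T$. For the second restriction, replace the
middle line by $u_i^c\la l,\neg u_i^{1-c}$ and $v_i^c\la r,\neg v_i^{1-c}$,
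for $c\in\{0,1\}$. The proof is the same for both versions.

Fix a definite hypothesis $R$. Let $\cl(X)$ be the closure of $X$ under $R$
and the definite rules of $P$. This closure adds no $u$-atoms or $v$-atoms.
Put
\[
U_\xi=\cl(\{l\}\cup u[\xi]),\qquad V_\eta=\cl(\{r\}\cup v[\eta]),\qquad
N_{\xi\eta}=\cl(U_\xi\cup V_\eta).
\]
Let $X\subseteq N$ be a model of $(P\cup R)^N$. Then $X$ contains $l$ or
$r$. If $l\in X$ and the $u$-atoms of $N$ are exactly $u[\xi]$, then the
middle line forces $u[\xi]\subseteq X$, and hence $U_\xi\subseteq X$. The
same holds for $r$ and $V_\eta$. This has two consequences.

\begin{itemize}
\item[(a)] If $U_\xi$ contains no $a_s$, then it is a stable model of
$P\cup R$ without $\at{ok}$. Indeed, it does not contain $r$, so it is a
model, and every model of the reduct inside it contains $l$ and equals it.
The same holds for $V_\eta$ if it contains no $b_t$.

\item[(b)] If $U_\xi$ contains some $a_s$ and $V_\eta$ contains some $b_t$,
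then $N_{\xi\eta}$ is a stable model of $P\cup R$. It is clearly a model.
A model of the reduct inside it includes $U_\xi$ or $V_\eta$. Since
$r\in U_\xi$ and $l\in V_\eta$, it includes both, so it equals
$N_{\xi\eta}$.
\end{itemize}

Suppose that all the stable models of $P\cup R$ satisfy the goal. By (a),
we can choose $f$ and $g$ with $a_{f(\xi)}\in U_\xi$ and
$b_{g(\eta)}\in V_\eta$ for all $\xi,\eta$. By (b), no $N_{\xi\eta}$
contains $\at{err}$. Hence $(f,g)$ is a solution.

Conversely, let $(f,g)$ be a solution and let $R=R_{fg}$. By (b), each
$N_{\xi\eta}$ is stable. Its open atoms are just $a_{f(\xi)}$ and
$b_{g(\eta)}$, so it satisfies the goal. Every model of $P\cup R$ includes
some $U_\xi$ or some $V_\eta$, hence one of each, hence some $N_{\xi\eta}$.
So there are no other stable models, and $R$ is an explanation.
\end{proof}

The PSPACE bound also needs the whole of $K$ to be available in the body of
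a repair. Learning systems often restrict the atoms that may appear in
bodies, and the smallest such restriction has the same effect as
disjunction.

\begin{proposition}\label{pro:hidden}
For propositional normal programs, it is NEXPTIME-complete to decide
whether there is a definite explanation that does not mention one given
atom $h$.
\end{proposition}

\begin{proof}
Membership is as before. In the second version of the above program,
replace $l\vee r$ by
\[
h\la\neg h',\quad h'\la\neg h,\quad l\la h',\quad r\la h',\quad
l\la\neg r,\quad r\la\neg l.
\]
Let $R$ be a definite hypothesis that does not mention $h$. If $U_\xi$
contains no $a_s$, then $U_\xi\cup\{h\}$ is a stable model without
$\at{ok}$, and similarly for $V_\eta$. Each set
$N'_{\xi\eta}=\cl(\{h'\}\cup u[\xi]\cup v[\eta])$ is stable and includes
$U_\xi\cup V_\eta$. So an explanation yields a solution, as above.

Conversely, let $R=R_{fg}$ for a solution $(f,g)$. Each $N'_{\xi\eta}$
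satisfies the goal. Every model contains both $l$ and $r$, and in its
reduct they cannot be derived without $h'$. So every stable model includes,
and hence equals, some $N'_{\xi\eta}$.
\end{proof}

These results also settle a verification problem. Consistency under all
additions of \emph{facts} is $\Pi^P_2$-complete for propositional normal
programs and $\Pi^P_3$-complete for disjunctive ones \cite{AFW14}. If the
unknown component is a definite program for the open predicates, we obtain
the following.

\begin{corollary}\label{cor:cons}
Given a propositional $\tup{P,\emptyset,O}$, deciding whether $P\cup R$ is
consistent for all definite hypotheses $R$ is PSPACE-complete for normal
$P$, and coNEXPTIME-complete for disjunctive $P$.
\end{corollary}

\begin{proof}
The complementary problem is statement 1 of Lemma~\ref{lem:game} with an
unsatisfiable $\Psi$. So it is in PSPACE for normal programs. In general it
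is in NEXPTIME, by guessing $R$.

For hardness, take a new atom $d$. Add $d\la q,\neg d$ to the program of
Theorem~\ref{thm:pspace}, and $d\la\at{ok},\neg\at{err},\neg d$ to that of
Theorem~\ref{thm:disj}. For any $R$, this removes exactly the stable models
that satisfy the goal. The two proofs show that $w\notin L$ iff every
definite $R$ leaves a stable model that violates the goal.
\end{proof}

\section{Odd-cycle-free completions and ASP}\label{sec:odd}

We now return to normal programs and allow negation in hypotheses, provided
that the completion has no odd cycles. Consistency is then automatic.
However, the cycles of the completion fix the sign with which a hypothesis
may use each atom, and the program can exploit this to force monotonicity.
A related phenomenon is known for Boolean networks, where bounding the
least number of fixed points compatible with a signed interaction graph is
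NEXPTIME-complete \cite{BDPR22}.

\begin{theorem}\label{thm:odd}
For normal programs, the existence of an odd-cycle-free explanation is
NEXPTIME-complete in the propositional case, and 2NEXPTIME-complete in the
function-free case with finite $F$. Hardness holds with $F=\emptyset$, a
fixed set of 0-ary open predicates, and an atomic goal.
\end{theorem}

\begin{proof}
The upper bounds were noted in Section~\ref{sec:prel}. For hardness, let
$D^+$ be the definite program that extends $D$ with
\[
\begin{array}{llll}
l_1\la u_1^c\quad & l_i\la l_{i-1},u_i^c\quad & \alpha\la a_t\quad &
\at{clash}\la u_i^0,u_i^1\\[2pt]
r_1\la v_1^c & r_i\la r_{i-1},v_i^c & \beta\la b_t &
\at{clash}\la v_i^0,v_i^1
\end{array}
\]
for all meaningful $i,c,t$. Let $Z$ be the set of all $u$-atoms and
$v$-atoms, and let $C\supseteq Z$ be the set of ground atoms of the
non-open predicates of $D^+$. The program $P$ consists of $D^+$ and
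\[
\begin{array}{l}
z\la\neg\bar z\qquad \bar z\la\neg z\qquad(z\in Z)\\[2pt]
x\la x,y\qquad(x\in C,\ y\in C\cup O)\\[2pt]
\at{bad}\la\at{err}\qquad \at{bad}\la l_n,\neg\alpha\qquad
\at{bad}\la r_n,\neg\beta\\[2pt]
q\la\at{clash}\qquad q\la\neg\at{bad}.
\end{array}
\]
The goal is $q$. The tautologies in the second line affect only the
dependency graph. At the large scale they take one rule for each pair of
predicates.

Let $(f,g)$ be a solution. In $P\cup R_{fg}$, the atoms $\at{bad}$ and $q$
lie on no cycle. All the other negative edges enter or leave some $\bar z$,
and a cycle uses two of them at each visit of $\bar z$. So $R_{fg}$ is
odd-cycle-free. Let $N$ be a stable model without $\at{clash}$. If
$l_n\in N$, then $N$ includes exactly one $u[\xi]$, and its only $a$-atom
is $a_{f(\xi)}$. If $l_n\notin N$, then $N$ has no $a$-atom. The same holds
on the other side. Since $(f,g)$ is a solution, $N$ contains neither
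$\at{err}$ nor $\at{bad}$. Thus all stable models contain $q$.

Conversely, let $R$ be an odd-cycle-free explanation. We may assume that it
is ground and mentions only atoms of $P$, since other atoms are false and
can be evaluated away. Every open atom reaches $\at{bad}$ by an even path
through $\at{err}$ and by an odd path through $\alpha$. Hence neither
$\at{bad}$ nor $q$ occurs in $R$, for otherwise one of these paths would
extend to an odd cycle.

Let $O_0$ be the set of open atoms that are not reachable from $C$. Let
$R_0$ consist of the rules of $R$ with heads in $O_0$, and let
$R_1=R\setminus R_0$. The program $R_0$ mentions only atoms of $O_0$ and
has no odd cycles. Fix a stable model $M_0$ of $R_0$.

We claim that, in the bodies of $R_1$, the atoms of
$C\cup(O\setminus O_0)$ occur only positively and the atoms $\bar z$ occur
only negatively. Fix $z_0\in Z$. Each $y\in C\cup(O\setminus O_0)$ is
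reachable from $z_0$. The path is even, because the positive edge from $y$
to $z_0$ closes it into a cycle. Each $\bar z$ is reachable from $z_0$ by
an odd path through $z$. An occurrence of any of these atoms in a rule for
$p$ extends its path to $p$, and the positive edge from $p$ to $z_0$ closes
a cycle. This cycle is even, which proves the claim.

For $W\subseteq Z$, let $\overline W=\{\bar z\mid z\in Z\setminus W\}$ and
\[
N(W)=\lm\bigl(D^+\cup R_1^{\,M_0\cup\overline W}\cup M_0\cup W\bigr).
\]
Extend $N(W)\cup\overline W$ with $\at{bad}$ and $q$ as their rules
prescribe. The result is a stable model of $P\cup R$. Indeed, in its reduct
the first line of $P$ yields $W\cup\overline W$, and $R_0$ yields $M_0$. By
the claim, the reduct of $R_1$ is $R_1^{\,M_0\cup\overline W}$ and mentions
no $\bar z$. Moreover, $N(W)$ is monotone in $W$, because enlarging $W$
shrinks $\overline W$ and so enlarges this reduct.

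All these stable models contain $q$. The set $N(u[\xi])$ contains $l_n$ but
not $\at{clash}$. So it must contain $\alpha$, and hence some atom
$a_{f(\xi)}$. Likewise, $N(v[\eta])$ contains some $b_{g(\eta)}$. By
monotonicity, $N(u[\xi]\cup v[\eta])$ contains both atoms. It does not
contain $\at{clash}$, so it cannot contain $\at{err}$. Therefore $(f,g)$ is
a solution.
\end{proof}

\begin{corollary}\label{cor:noemb}
Mixed inference over odd-cycle-free completions of propositional normal
programs has no polynomial many-one reduction to credulous or skeptical
inference from propositional normal programs. The same holds with
``function-free'' in place of ``propositional'' on both sides.
\end{corollary}

\begin{proof}
In the propositional case the target problems are in NP and coNP
\cite{DEGV01}. A reduction would give
$\mathrm{NEXPTIME}\subseteq\mathrm{NP}$ or
$\mathrm{NEXPTIME}\subseteq\mathrm{coNP}$. The second inclusion implies
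$\mathrm{NP}=\mathrm{coNP}$, and hence the first. The first contradicts the
nondeterministic time hierarchy theorem \cite{SFM78}. In the function-free
case the targets are in NEXPTIME and coNEXPTIME, and the same argument
applies to 2NEXPTIME.
\end{proof}

\section{Rule abduction and open domains}\label{sec:dom}

In this section $F$ is countably infinite, so a hypothesis may mention any
finite number of new individuals. For monadic programs this causes no
difficulty as long as only facts are abduced.

\begin{proposition}\label{pro:facts}
For monadic normal open programs with infinite $F$, the existence of a
factual explanation is decidable.
\end{proposition}

\begin{proof}
The empty hypothesis can be checked directly. For the others, represent a
set $E$ of open facts and an interpretation $M$ by tuples of set variables
and Boolean variables. The statement ``$M$ is a minimal model of
$P^M\cup E$'' is then a formula of monadic second-order logic. So we can
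write a sentence saying that the constants of $P$ are distinct and that,
for some $E$, each element is a constant of $P$ or occurs in $E$, the
program $P\cup E$ has a stable model, and all its stable models satisfy the
goal. The finite models of this sentence correspond to the domains of
factual explanations. Finite satisfiability is decidable for monadic
second-order logic with equality and no other relations \cite{Be22}.
\end{proof}

With rules, the order in which atoms are derived can play the role of time.
We use it to run a machine whose memory consists of the new individuals.
Counter machines have been simulated by moving anonymous tokens in
parameterized synthesis games \cite{BBLS20}. Here the turns have to be
enforced by the stable model semantics.

\begin{definition}
A \emph{token machine} has places $0,\ldots,m$ and a partial function
$\delta$ from subsets of $\{1,\ldots,m\}$ to pairs $(i,j)$ with
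$0\le i<j\le m$. It starts with infinitely many tokens, all at place $0$.
The \emph{support} of a configuration is its set $S$ of occupied nonzero
places. A move of one token from $i$ to $j$ is \emph{legal} if
$\delta(S)=(i,j)$. The machine \emph{accepts} if a sequence of legal moves
brings a token to $m$.
\end{definition}

\begin{lemma}\label{lem:token}
Acceptance by token machines is $\Sigma^0_1$-hard.
\end{lemma}

\begin{proof}
Halting is $\Sigma^0_1$-complete for deterministic two-counter machines
started with zero counters \cite{Mi67}. Each transition increments a
counter, decrements a nonzero counter, or tests that a counter is zero. We
may assume that its source and target states differ.

Introduce the following places, in increasing order: $0$; the states and
the non-decrementing transitions; the two counters; the decrementing
transitions; a place $\at{used}$; and $m$. The value of a counter is the
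number of tokens at its place. The \emph{control} of a support is its set
of states and transitions. If the control is empty, move a token from $0$
to the initial state. If it is $\{s\}$ for a halting state $s$, move from
$s$ to $m$. If it is $\{s\}$ for another state, then the support determines
the enabled transition $\tau$, say with target $s'$. It is simulated by
four moves:
\[
\begin{array}{ll}
\mbox{control} & \mbox{move}\\ \hline
\{s\} & c\to\tau\mbox{ if $\tau$ decrements $c$, otherwise }0\to\tau\\
\{s,\tau\} & s\to\at{used}\\
\{\tau\} & 0\to s'\\
\{\tau,s'\}\quad & \tau\to c\mbox{ if $\tau$ increments $c$, otherwise }
\tau\to\at{used}.
\end{array}
\]
Each move goes upward and is determined by the support. After the four
moves, the control is $\{s'\}$ and the counters have been updated. So the
token machine accepts iff the counter machine halts.
\end{proof}

\begin{theorem}\label{thm:undec}
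For monadic normal open programs with infinite $F$, the existence of a
definite explanation and the existence of an odd-cycle-free explanation are
both $\Sigma^0_1$-complete. Hardness holds for a 0-ary atomic goal.
\end{theorem}

\begin{proof}
Membership follows by enumerating hypotheses. For hardness, fix a token
machine and let $O=\{e_1,\ldots,e_m\}$. An atom $e_j(d)$, called an
\emph{event}, proposes to move the token $d$ to place $j$. The program
gives each event a \emph{label}: it either grants it, with $g_j(d)$, or
halts to inspect it, with $h_j(d)$.

Let $\at{At}_i(X)$ abbreviate
$g_i(X),\neg g_{i+1}(X),\ldots,\neg g_m(X)$, where the first atom is
omitted if $i=0$. Let $\at{Supp}_S$ abbreviate the conjunction of
$\at{occ}_i$ for $i\in S$ and $\neg\at{occ}_i$ for
$i\in\{1,\ldots,m\}\setminus S$. The program $P$ has the rules
\[
\begin{array}{ll}
g_j(X)\la e_j(X),\neg h_j(X)\qquad & h_j(X)\la e_j(X),\neg g_j(X)\\[2pt]
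\at{end}\la h_j(X) & \at{occ}_j\la\at{end},\at{At}_j(X)\\[2pt]
q\la g_m(X) & q\la\at{end},\neg\at{err}
\end{array}
\]
for $1\le j\le m$, and the rules
\[
\at{err}\la h_j(X),\at{At}_i(X),\at{Supp}_S
\]
for all $0\le i\le m$, $1\le j\le m$ and $S$ such that $\delta(S)$ is
undefined or differs from $(i,j)$. The goal is $q$.

Suppose that the machine accepts in $k$ moves. Name the tokens with
constants from $F$, and let the $t$-th move bring $d_t$ to place $j_t$. The
pairs $(j_t,d_t)$ are distinct, because tokens only move upward. Let
\[
R=\{e_{j_1}(d_1)\}\cup
\{\,e_{j_{t+1}}(d_{t+1})\la g_{j_t}(d_t)\mid 1\le t<k\,\}.
\]
Every cycle of $P\cup R$ stays within a pair $\{g_j(d),h_j(d)\}$. So $R$ is
both definite and odd-cycle-free, and $P\cup R$ is consistent. If a stable
model grants all $k$ events, then it contains $g_m(d_k)$ and $q$. Any other
stable model grants the first $t-1$ events for some $t$, inspects the
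$t$-th, and contains no further event. The conditions $\at{At}_i$ and
$\at{Supp}_S$ then describe the configuration after $t-1$ moves. The $t$-th
move is legal, so $\at{err}$ is false and $q$ is true. Hence $R$ is an
explanation.

Now suppose that the machine does not accept. Consider the following
\emph{policy} for labelling events one at a time. It maintains a
configuration, starting from the initial one. It grants an event $e_j(d)$,
and performs the move, if no event has been inspected so far and moving $d$
to $j$ is legal. Otherwise it inspects the event. Whatever the order of the
events, the labels produced have two properties.
\begin{itemize}
\item[(i)] No $g_m(d)$ is produced, because the machine does not accept.
\item[(ii)] If some event is inspected, then the first such event is
illegal in the configuration described by all the $g$-labels, because
nothing is granted after it.
\end{itemize}
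A stable model with such labels does not contain $q$. The first rule for
$q$ is excluded by (i). If $\at{end}$ holds, then the atoms $\at{occ}_j$
describe the support of that configuration, and (ii) yields $\at{err}$. So
it suffices to find a stable model of $P\cup R$ labelled by the policy, for
each hypothesis $R$ of the two kinds.

\emph{Definite $R$.} Start with $\Lambda=\emptyset$. While
$\lm(R\cup\Lambda)$ contains an unlabelled event, choose one and add to
$\Lambda$ the label given by the policy. At the first inspection, also add
$\at{end}$, the atoms $\at{occ}_j$ for $j$ in the current support, and
$\at{err}$. The process terminates because the domain is finite. Let $N$ be
the final value of $\lm(R\cup\Lambda)$.

Each event in $N$ has exactly one label, and no $g$-label is added after
$\at{end}$. Together with (i), this shows that $N$ is a model of $P\cup R$.
Each atom put in $\Lambda$ is the head of a rule of $P$ whose positive body
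was already derived and whose negated atoms are outside $N$. For
$\at{err}$, this is property (ii). Hence $N$ is stable.

\emph{Odd-cycle-free $R$.} The only edges that enter a pair
$\{g_j(d),h_j(d)\}$ from outside come from $e_j(d)$. This event reaches
each member of the pair by an even path and by an odd path, so there is no
path back to it. Thus each pair is a strongly connected component of the
dependency graph.

By the splitting theorem \cite{LT94}, a stable model can be built by
visiting the components in topological order and choosing, for each one, a
stable model of its rules after the earlier atoms have been evaluated. For
a pair of labels, choose the empty set if its event is false, and otherwise
the label given by the policy. For any other component, choose any stable
model. One exists because there are no odd cycles. The result is a stable
model labelled by the policy.
\end{proof}

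In \cite{Bo02}, open domains are approximated by a finite set of new
constants. For the abduction of rules, this approximation cannot be made
exact in any effective way.

\begin{corollary}
For monadic normal open programs, no computable function of $P$, $O$ and
$\Psi$ bounds the number of new constants needed for a definite
explanation, when one exists. The same holds for odd-cycle-free
explanations.
\end{corollary}

\begin{proof}
Such a bound would reduce the problems of Theorem~\ref{thm:undec} to the
decidable problems of Theorems~\ref{thm:pspace} and~\ref{thm:odd}.
\end{proof}

\section{Summary and Conclusions}\label{sec:conc}

Facts can reproduce any single stable model of a completion \cite{Bo02}.
Mixed inference depends on all the stable models of a completion together,
and there rules do more. A set of facts is one decision, whereas a set of
definite rules is a strategy that responds to the choices of the program.
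Theorem~\ref{thm:game} makes this precise for propositional normal
programs. It gives a polynomial-space procedure, although the explanation
itself may have exponential size (Example~\ref{ex:parity}), and
Theorem~\ref{thm:pspace} gives the matching lower bound.

The game rests on the independence of repairs. In the propositional case,
the problem becomes NEXPTIME-complete once the program can compare two
answers that the hypothesis gave separately. We have seen three ways in
which this happens: one disjunctive fact (Theorem~\ref{thm:disj}), one
hidden atom (Proposition~\ref{pro:hidden}), and the sign constraints that
come from excluding odd cycles (Theorem~\ref{thm:odd}). The last result
proves the conjecture of \cite{Bo02} for odd-cycle-free completions and
many-one reductions (Corollary~\ref{cor:noemb}). Over open domains, facts
and rules differ even in decidability (Proposition~\ref{pro:facts} and
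Theorem~\ref{thm:undec}).

Two questions seem worth pursuing. With function symbols a stable model may
be infinite, so it cannot serve as a rule body, and we do not know for
which programs a version of the game with finite bodies is complete. It
would also be useful to identify classes of programs for which a bounded
number of rounds suffices. In the propositional case,
Theorem~\ref{thm:game} would then place definite abduction in the
polynomial hierarchy.

\end{document}
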